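\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb R}
\newcommand\Prob{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\Bb{\mathbb B}
\newcommand\Tb{\mathbb T}
\newcommand\Ot{\widetilde O}
\newcommand\ind{\mathbf 1}
\newcommand\ip[1]{\lfloor #1\rfloor}

\begin{document}

\title{No light-tailed multiplier law makes the bootstrap test for breaks
in finitely many tail integrals second-order correct}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for a break in the jump measure of an It\^o semimartingale are calibrated by a multiplier bootstrap, and first-order theory leaves the law of the multipliers open. We ask whether some law gives a more accurate level. We consider deterministic characteristics, a fixed finite grid of jump sizes, a time horizon $k_n=n\Delta_n\to\infty$ with $k_n\Delta_n\log k_n\to0$, and any fixed multiplier law with an exponential moment, lattice or not. The level is shown to be $\alpha+(\rho-1/6)Ck_n^{-1/2}+o(k_n^{-1/2})$, where $C>0$ does not depend on the multipliers and $\rho$ is a mean overshoot of their random walk. We prove that $\rho\ge3/8$. Hence every such law over-rejects, and for a single jump size the leading error of the bootstrap is at least $5/4$ times that of the Kolmogorov approximation. Adding $(\rho-1/6)k_n^{-1/2}$ to the critical value removes the leading error.
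\end{abstract}

\noindent\textit{Keywords and Phrases:} Change points; ladder heights; L\'evy measure; multiplier bootstrap; second-order accuracy.

\smallskip
\noindent\textit{AMS Subject Classification:} 62G09, 62G10, 60G50, 60G51.

\section{Introduction}

Whether the jumps of a price process keep the same law over time can be tested from high-frequency data. B\"ucher, Hoffmann, Vetter and Dette (2017), cited as BHVD below, introduced such tests. Hoffmann, Vetter and Dette (2018) extended them to gradual changes, and Hoffmann and Dette (2019) to jumps of arbitrary size. All three papers take critical values from a multiplier bootstrap and prove that it is consistent.

The setting is as follows. An It\^o semimartingale $X$ with drift $b_t$, volatility $\sigma_t$ and jump compensator $dt\,\nu_t(du)$ is observed through its increments $\Delta_j^nX=X_{j\Delta_n}-X_{(j-1)\Delta_n}$, $j\le n$. The null hypothesis states that $\nu_t\equiv\nu$. Put $k_n=n\Delta_n$, and let $\eta_n(z)$ be the proportion of increments of size at least $z$. The CUSUM process of BHVD and its bootstrap version can be written as
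\begin{align*}
\Tb_n(\theta,z)&=\frac1{\sqrt{k_n}}\sum_{j=1}^n\Big(\ind_{\{j\le n\theta\}}-\frac{\ip{n\theta}}n\Big)\ind_{\{\Delta^n_jX\ge z\}},\\
\hat\Tb_n(\theta,z)&=\frac1{\sqrt{k_n}}\sum_{j=1}^n\Big(\ind_{\{j\le n\theta\}}-\frac{\ip{n\theta}}n\Big)\,\xi_j\,\big\{\ind_{\{\Delta^n_jX\ge z\}}-\eta_n(z)\big\}.
\end{align*}
The multipliers $\xi_j$ are i.i.d.\ with mean zero and variance one, and otherwise arbitrary.

For a single jump size BHVD offer two tests based on the same statistic. KSCP-Test~1 uses the Kolmogorov distribution and KSCP-Test~2 uses the bootstrap. The two are equivalent to first order. The authors note that the first is more conservative in simulations, and indeed the second rejects more often in all 45 null designs which they tabulate. Is this caused by an unlucky choice of multipliers? Could another law, for instance one with $\E\xi^3=1$ in the spirit of Mammen (1993), make the bootstrap the more accurate method?

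We show that no law with an exponential moment can. Our results concern
\begin{equation}\label{eq:Tn}
T_n=\max_{c\le d}\sup_{\theta\in[0,1]}|\Tb_n(\theta,z_c)|,\qquad
\hat T_n=\max_{c\le d}\sup_{\theta\in[0,1]}|\hat\Tb_n(\theta,z_c)|
\end{equation}
for a fixed grid $z_1>\dots>z_d>0$. The case $d=1$ is KSCP-Test~2, and a finite grid is also how BHVD implement their CP-Test. If $k_n\Delta_n\log k_n\to0$, the bootstrap test has level
\[
\alpha+\Big(\rho-\frac16\Big)\frac{C}{\sqrt{k_n}}+o(k_n^{-1/2}),\qquad C>0,
\]
where $\rho$ depends on the multiplier law only and is never below $3/8$.

The reason lies in the way a path leaves the acceptance region. The data behave like a compensated Poisson process, which overshoots an upper boundary by $1/3$ of a jump on average and hits a lower boundary exactly. This gives $1/6$. The bootstrap is a random walk and overshoots in both directions. The usual Edgeworth terms, which moment matching is designed to reproduce, cancel because the test is two-sided.

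Several ingredients are known. For $d=1$ the constant $1/6$ is the classical second term in the distribution of the Kolmogorov statistic; see Pelz and Good (1976). Overshoot corrections for random walks and their bridges are due to Siegmund (1979) and Siegmund and Yuh (1982); see Denisov, Tarasov and Wachtel (2026) for recent one-dimensional results. From Gobet and Menozzi (2010) we take the plan of expanding a survival probability along the stopped path. They treat Gaussian steps in smooth domains, and Menozzi (2006) treats Brownian motion in a cone. Here the domain has edges, the steps may have any light-tailed law, and their directions are dictated by the data.

On the bootstrap side, Zhu and Fang (1994) obtained the rate $n^{-1/2}$ for Efron's bootstrap of the Kolmogorov statistic. Horv\'ath, Kokoszka and Steinebach (2000) gave strong approximations for weighted bootstrap processes, which yield upper bounds on the error. Koike (2024) proved that, for maxima of high-dimensional sums with suitable well-conditioned covariance matrices, matching third moments does give second-order accuracy. We are not aware of an earlier result which identifies the leading error of a multiplier CUSUM test for a whole class of multiplier laws and bounds it away from zero over that class.

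Section~\ref{sec:data} expands the law of the statistic. Section~\ref{sec:boot} does the same for the bootstrap and contains the bound on $\rho$. The consequences for the tests are drawn in Section~\ref{sec:test} and compared with the published simulations in Section~\ref{sec:sim}. The proofs are collected in the Appendix.

\section{An expansion for the sequential empirical tail integral}\label{sec:data}

We work under the null hypothesis throughout. Part (a) of the following condition is Condition~2.1 of BHVD, whose results we number as in the arXiv version of December 2014.

\begin{condition}\label{cond}\mbox{}
\begin{enumerate}
\item[(a)] The functions $b$ and $\sigma$ are deterministic, bounded and c\`agl\`ad. The measure $\nu_t\equiv\nu$ lives on $(0,\infty)$ and has a differentiable density. This density and its derivative are bounded on $[z,\infty)$ for each $z>0$.
\item[(b)] The grid is fixed, and $\lambda_c:=\nu([z_c,z_{c-1}))>0$ for $c=1,\dots,d$, where $z_0=\infty$. We put $U=\lambda_1+\dots+\lambda_d$.
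\item[(c)] $k_n\to\infty$ and $k_n\Delta_n\log k_n\to0$.
\item[(d)] The multipliers are independent of the data and i.i.d.\ with a fixed law, for which $\E\xi=0$, $\E\xi^2=1$ and $\E e^{s|\xi|}<\infty$ for some $s>0$.
\end{enumerate}
\end{condition}

Part (a) is used only through Lemma~2.2 and Remark~2.3 of BHVD, which state that
\begin{equation}\label{eq:small}
\Prob(\Delta_j^nX\ge z_c)=\Delta_n\nu([z_c,\infty))+O(\Delta_n^2)\qquad\text{uniformly in }j.
\end{equation}

Give an increment the label $c$ if it lies in $[z_c,z_{c-1})$. Conditionally on the label counts, the data are close to the following \emph{reference model}. Let $N_1,\dots,N_d$ be positive integers with sum $N$, and put $p=(N_c/N)_{c\le d}$. Let $t_1<\dots<t_N$ be uniform order statistics on $[0,1]$. Independently, let $c_1,\dots,c_N$ be a uniformly random arrangement of the labels, with $N_c$ copies of $c$. Denote the unit vectors of $\R^d$ by $e_c$, and set
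\[
f_c(y)=y_1+\dots+y_c,\qquad \|y\|=\max_{c\le d}|f_c(y)|,\qquad S_i=\sum_{j\le i}\xi_je_{c_j}.
\]
The counterparts of the statistics in \eqref{eq:Tn} are $M=\sup_t\|Z_t\|$ and $\hat M=\sup_t\|\hat Z_t\|$, where
\[
Z_t=\frac1{\sqrt N}\Big(\sum_{t_i\le t}e_{c_i}-tNp\Big),\qquad
\hat Z_t=\frac{S_i-t_iS_N}{\sqrt N}\quad\text{with }i=\ip{Nt},\ t_0=0 .
\]
We write $\Prob_\xi$ and $\E_\xi$ for probability and expectation given the data.

\begin{lemma}\label{lem:red}
Under Condition~\ref{cond}, the data can be coupled with a reference model whose counts are multinomial with $n$ trials and probabilities $\Delta_n\lambda_c$, in the following sense. For some non-random $\epsilon_n\to0$, with probability $1-o(k_n^{-1/2})$, the $N_c$ equal the observed counts, $|N_c-k_n\lambda_c|\le k_n^{2/3}$, and
\[
|\sqrt{k_n}\,T_n-\sqrt N M|\le\epsilon_n,\qquad
\Prob_\xi\big(|\sqrt{k_n}\,\hat T_n-\sqrt N\hat M|>\epsilon_n\big)\le k_n^{-1}.
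\]
\end{lemma}

In the reference model we let $N\to\infty$ and put $\ell=\log N$ and $I_N=[1/\ell,\ell]$. All estimates are uniform over $p$ with $\min_cp_c\ge p_*$, for a fixed $p_*>0$. We write $\Ot(a)$ for a quantity bounded by $C\ell^Ca$ with a constant $C$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-A})$ for every $A$.

Let $\Bb$ have independent Brownian bridge components with variances $p_ct(1-t)$. Let $G_p$ be the distribution function of $\sup_t\|\Bb_t\|$ and $g_p$ its left derivative. By Lemma~\ref{lem:bm}, $g_p$ is a bounded density which is positive on $(0,\infty)$.

\begin{theorem}\label{thm:data}
In the reference model, uniformly in $x\in I_N$,
\[
\Prob(M\le x)=G_p(x)+\frac{g_p(x)}{6\sqrt N}+o(N^{-1/2}).
\]
\end{theorem}

\section{Bootstrap approximations and the overshoot constant}\label{sec:boot}

Let $H_+$ be the first strictly positive value of the walk $\xi_1+\dots+\xi_j$, and let $-H_-$ be its first strictly negative value. The stationary overshoots are independent variables $R_\pm$ with densities $\Prob(H_\pm>y)/\E H_\pm$ on $(0,\infty)$. Define
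\[
\rho=\frac{\E R_++\E R_-}2=\frac{\E H_+^2}{4\,\E H_+}+\frac{\E H_-^2}{4\,\E H_-}.
\]
The bootstrap distribution has an expansion with $\rho$ in place of $1/6$. For $d\ge2$ there is also a random term, caused by the order of the labels. It is linear in $Z$ and will therefore average out in the level of the test.

\begin{theorem}\label{thm:boot}
Consider the reference model under Condition~\ref{cond}(d). There are non-random linear functionals $L_x$ on the bounded paths $[0,1]\to\R^d$, depending on $N$ and $p$, with the following properties.
\begin{enumerate}
\item[(i)] $L_x$ has norm $\Ot(N^{1/5})$ with respect to the supremum norm, and it depends on $x$ only through $\ip{N^{1/4}x}$. If $d=1$, then $L_x=0$.
\item[(ii)] W.o.p., for all $x\in I_N\cap N^{-1}\mathbb Z$, we have $L_x(Z)=\Ot(1)$ and
\[
\Prob_\xi(\hat M\le x)=G_p(x)+\frac{\rho\,g_p(x)+L_x(Z)}{\sqrt N}+o(N^{-1/2}).
\]
The bound on the remainder is non-random and uniform in $x$.
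\end{enumerate}
\end{theorem}

Lattice multipliers produce no oscillating term, because the subtraction of $t_iS_N$ spreads the boundary evenly over the lattice. The next result shows that the two expansions cannot be made to agree.

\begin{theorem}\label{thm:rho}
For every law with $\E\xi=0$, $\E\xi^2=1$ and $\E|\xi|^3<\infty$,
\begin{equation}\label{eq:rho}
\rho=\tfrac16\E|\xi|^3+\E\min(R_+,R_-)=\tfrac16\E\xi^3+\E R_-\ \ge\ \tfrac38 .
\end{equation}
If the law is symmetric, then $\rho\ge4/9$.
\end{theorem}

\begin{remark}\label{rem:ex}
Suppose that $\xi$ lives on $h\mathbb Z$ and that $-h$ is its only negative value. Then $H_-=h$, so that $\rho=h/2+\E\xi^3/6$. This gives $1/2$ for random signs and $2/3$ for centred Poisson multipliers, although the latter match the third moment. The law with masses $2/3$ at $-1/\sqrt2$ and $1/3$ at $\sqrt2$ does better, with $\rho=\sqrt2/3\approx0.471$. For normal multipliers $\rho=-\zeta(1/2)/\sqrt{2\pi}\approx0.583$ (Siegmund, 1979). We do not know the infimum of $\rho$.
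\end{remark}

\section{The testing procedures}\label{sec:test}

\subsection{The level of the bootstrap test and its correction}

Fix $\alpha\in(0,1)$ and a number $B$ of bootstrap replications such that $(B+1)\alpha$ is an integer. Let $\hat q^{(B)}_{1-\alpha}$ be the order statistic of rank $(B+1)(1-\alpha)$ among $B$ conditionally independent copies of $\hat T_n$. Let $G$ and $g$ be the distribution function and the density of the weak limit of $T_n$, so that $G(x)=G_{\lambda/U}(x/\sqrt U)$. With $\psi$ denoting the beta distribution function with parameters $(B+1)(1-\alpha)$ and $(B+1)\alpha$, put
\[
C_{\alpha,B}=\int_0^1g(G^{-1}(v))\,d\psi(v)>0 .
\]
As $B\to\infty$, this tends to $g(G^{-1}(1-\alpha))$ whenever $g$ is continuous at that quantile. The following theorem is our main result.

\begin{theorem}\label{thm:level}
Under Condition~\ref{cond}, for every $a\in\R$,
\[
\Prob\Big(T_n\ge\hat q^{(B)}_{1-\alpha}+\frac a{\sqrt{k_n}}\Big)
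=\alpha+\Big(\rho-\frac16-a\Big)\frac{C_{\alpha,B}}{\sqrt{k_n}}+o(k_n^{-1/2}).
\]
In particular, for $a=0$ the coefficient of $k_n^{-1/2}$ is at least $\frac5{24}C_{\alpha,B}$. For $a=\rho-1/6$ the level is $\alpha+o(k_n^{-1/2})$.
\end{theorem}

The correction is the same for all $\nu$, $\alpha$, $B$ and all fixed grids, so nothing has to be estimated. With random signs one adds $1/(3\sqrt{k_n})$ to the critical value.

\subsection{A single jump size}

Let $d=1$, and let $N$ be the number of increments of size at least $z_1$. KSCP-Test~1 compares $V_n=\sqrt{k_n/N}\,T_n$, read as $0$ if $N=0$, with the $(1-\alpha)$-quantile $q$ of the Kolmogorov distribution function $K$. We compare it with KSCP-Test~2 based on the exact conditional quantile $\hat q_{1-\alpha}$ of $\hat T_n$.

\begin{corollary}\label{cor:one}
Under Condition~\ref{cond} with $d=1$, for every $\alpha\in(0,1)$,
\begin{align*}
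\Prob(V_n\ge q)&=\alpha-\frac16\,\frac{K'(q)}{\sqrt{k_nU}}+o(k_n^{-1/2}),\\
\Prob(T_n\ge\hat q_{1-\alpha})&=\alpha+\Big(\rho-\frac16\Big)\frac{K'(q)}{\sqrt{k_nU}}+o(k_n^{-1/2}).
\end{align*}
\end{corollary}

Thus the first test is conservative and the second is liberal. The ratio of the absolute leading errors is $6\rho-1\ge5/4$. It equals $2$ for random signs, about $2.5$ for normal multipliers and $3$ for Poisson multipliers.

\begin{remark}
Our assumptions are stronger than those of the first-order theory. BHVD need only $\sqrt{k_n}\Delta_n\to0$ and two moments of the multipliers, and they allow a supremum over all $z\ge\varepsilon$. For that supremum we expect a further overshoot term from the $z$-direction, and we do not claim that the correction above suffices.
\end{remark}

\section{Finite-sample performance}\label{sec:sim}

We ran no simulations, but Corollary~\ref{cor:one} can be set against Table~1 of BHVD. There $\alpha=0.05$, $k_n\in\{50,75,100,150,250\}$ and $\nu([z,\infty))=(\beta/(\pi z))^{1/2}$. The description of that table does not specify $\beta$ or the multiplier law. We assume $\beta=1$, their pre-break value, and normal multipliers. The predicted gap between the levels of the two tests is then $0.158/\sqrt{k_nU}$. Averaging over the five values of $k_n$ gives the following figures.
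\begin{center}
\begin{tabular}{l|ccccc}
jump size & 0.1 & 0.15 & 0.25 & 1 & 2\\\hline
predicted gap & 0.012 & 0.013 & 0.015 & 0.021 & 0.025\\
reported gap & 0.012 & 0.010 & 0.015 & 0.017 & 0.014
\end{tabular}
\end{center}
The agreement is close for the three smaller sizes. It deteriorates for the larger ones, where the expected number of jumps falls as low as $20$. The comparison is only indicative: the reported rates rest on $1000$ runs with $B=250$, and $k_n\Delta_n$ ranges from $0.1$ to $2.8$.

\section{Appendix}

\subsection{Notation}\label{sec:not}

A quantity is called \emph{small} if it is $O(N^{-\delta})$ for some $\delta>0$. A small quantity times $\Ot(1)$ is small. Estimates are uniform in $x\in[1/(2\ell),2\ell]$. Exceptional sets of w.o.p.\ events are dropped from expectations without comment, since all integrands have $L^s$-norms of polynomial size for some $s>1$.

We use two strong approximations. First, the uniform empirical process of $N$ points can be coupled with a Brownian bridge at distance $\Ot(N^{-1/2})$ w.o.p.\ (Koml\'os, Major and Tusn\'ady, 1975). Second, the first $N$ partial sums of i.i.d.\ centred random vectors with all moments finite can be coupled, at distance $N^{1/4}$ w.o.p., with Gaussian sums of the same covariance. This follows by Markov's inequality from G\"otze and Zaitsev (2009), who construct for each $s\ge2$ a coupling whose maximal error has $s$-th moment $O(N)$.

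The $2d$ linear forms $\pm f_c$ are called \emph{faces}. Let $r(y)$ be the second smallest of the numbers $x-f(y)$, where $f$ runs through the faces. It measures the distance to the edges of the polytope $\{\|y\|\le x\}$. Define
\[
u(t,y)=u_x(t,y)=\Prob\big(\textstyle\sup_{s\ge t}\|\Bb_s\|<x\mid\Bb_t=y\big),\qquad w=|\partial_1u|,
\]
where $\partial_c=\partial/\partial y_c$. Then $u$ is even in $y$, vanishes on the boundary, and satisfies
\begin{equation}\label{eq:pde}
u(0,0)=G_p(x),\qquad \partial_tu+\sum_c\Big(\frac{p_c}2\partial_c^2u-\frac{y_c}{1-t}\partial_cu\Big)=0 .
\end{equation}
Let $\tau^\circ=\tau^\circ(x)$ be the first time at which $\|\Bb\|=x$, with $\inf\emptyset=\infty$. Let $\omega_f^\circ$ equal $w(\tau^\circ,\Bb_{\tau^\circ})$ if this happens on the face $f$, and $0$ otherwise.

Lemma~\ref{lem:bm} extends $u$ slightly beyond the faces and provides an exponent $\gamma\in(1,2)$. Choose $\delta_0\in(0,1/20)$ such that $r_0=N^{-1/4+\delta_0}$ makes $N^{1/2}r_0^{2\gamma}$ small. Put
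\[
t_*=\ip{N(1-\ell^{-8})}/N,\qquad D=N^{1/20},\qquad m=\ip{N^{1/5}}.
\]
For two processes $Z$ and $Y$, to be specified in each proof, let
\[
\tau_v=\inf\{t:\|Z_t\|>x-v/\sqrt N\},\qquad\tau=\tau_0,\qquad
\bar\tau=\tau\wedge t_*\wedge\inf\{t:r(Z_t)\le r_0\}.
\]
The face at time $\tau_v$ is the one which maximises $f(Z_{\tau_v})$. Let $\omega_f=w(\tau_D,Z_{\tau_D})$ if $\tau_D\le t_*$ and the face at $\tau_D$ is $f$, and $\omega_f=0$ otherwise. Let $\mathcal O=\sqrt N(f(Y_\tau)-x)$ if $\tau<\infty$ with face $f$, and $\mathcal O=0$ otherwise.

Both expansions start from the identity
\begin{equation}\label{eq:id}
\Prob(\tau=\infty)=\E u(\bar\tau,Y_{\bar\tau})+N^{-1/2}\sum_f\E[\omega_f\mathcal O]+o(N^{-1/2}),
\end{equation}
which is proved in Lemma~\ref{lem:tr}. The two auxiliary lemmas are in Section~\ref{sec:aux} and do not depend on the proofs that precede them.

\subsection{Proof of Lemma~\ref{lem:red}}

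The increments are independent. By \eqref{eq:small}, the law of each label is at squared Hellinger distance $O(\Delta_n^3)$ from the law with probabilities $\Delta_n\lambda_c$. We may therefore replace the labels by i.i.d.\ ones, outside an event of probability $O(\sqrt{k_n}\Delta_n)=o(k_n^{-1/2})$. The bound on the counts follows from Bernstein's inequality.

Given the counts, the labelled positions $j_1<\dots<j_N$ form a uniformly random subset of $\{1,\dots,n\}$, independent of the order of the labels. Realise them as the ranks of $t_1,\dots,t_N$ after adding $n-N$ further uniform variables. Put $\epsilon=(k_n\Delta_n\log k_n)^{1/4}+k_n^{-1/4}$. Since $N^2/n\asymp k_n\Delta_n$, we have $n\epsilon^2/N^2\gg\log k_n$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\max_i|j_i/n-t_i|\le\epsilon/N$ w.o.p. Moreover, w.o.p.\ all spacings of the $t_i$ are at most $\ell^2/N$.

The supremum in $T_n$ is attained at some $\theta=j_i/n$ or $(j_i-1)/n$, and the one in $M$ at some $t_i$ or $t_i-$. Hence $|\sqrt{k_n}T_n-\sqrt NM|\le\epsilon+N/n$.

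Form $S_i$ from the multipliers at the positions $j_1,\dots,j_i$. If exactly $i$ labelled positions are at most $j$, then $\sqrt{k_n}\hat\Tb_n(j/n,z_c)$ differs from $f_c(S_i-t_iS_N)$ by at most
\[
\frac{2\ell^2}N\|S_N\|+\frac{2N}n\max_{j'\le n}\Big|\sum_{j\le j'}\xi_j\Big|,
\]
where the last sum runs over all multipliers. By Bernstein's maximal inequality this is $O(\epsilon)$, except with $\Prob_\xi$-probability $O(e^{-c\ell^2}+e^{-cn\epsilon^2/N^2})$ for some $c>0$. Take for $\epsilon_n$ a multiple of $\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:data}}

The components of $Z$ are independent multiples of uniform empirical processes. So there is a coupling with $\sup\|Z-\Bb\|=\Ot(N^{-1/2})$ w.o.p., and Lemma~\ref{lem:tr} applies with $Y=Z$.

The process $Z$ is Markov with drift $-\sqrt Np$. It jumps by $e_c/\sqrt N$ at rate $Np_c-\sqrt NZ_t^c/(1-t)$. Dynkin's formula, Taylor's formula, \eqref{eq:pde} and Lemma~\ref{lem:tr}(b) give
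\[
\E u(\bar\tau,Z_{\bar\tau})=G_p(x)+\frac1{\sqrt N}\,\E\int_0^{\bar\tau}\sum_c\Big(\frac{p_c}6\partial_c^3u-\frac{Z_t^c}{2(1-t)}\partial_c^2u\Big)dt+\Ot(N^{-1}r_0^{\gamma-2}).
\]
By Lemma~\ref{lem:tr}(b), the expectation on the right changes by a small amount if $(Z,\bar\tau)$ is replaced by $(\Bb,\tau^\circ\wedge t_*)$. It then vanishes, because the integrand is odd and $\tau^\circ$ is even in $\Bb$. Thus $\E u(\bar\tau,Z_{\bar\tau})=G_p(x)+o(N^{-1/2})$.

On the faces $-f_c$ there is no overshoot. Consider $f=f_c$, and condition on the past at $\tau_D\le t_*$. By Lemma~\ref{lem:tr}(a) we may assume that $r(Z_{\tau_D})\ge N^{-1/8}$, so that w.o.p.\ no other face is reached in the next $m/N$ units of time. During this time $\sqrt Nf(Z_t)+Nf(p)t$ is a counting process with intensity $Nf(p)+\Ot(\sqrt N)$. Except with probability $\Ot(m/\sqrt N)$, its increments agree with those of a Poisson process of rate $Nf(p)$.

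The remaining distance to the face lies in $[D-1,D]$. The compensated Poisson process covers it within that time, except with probability $\Ot(D/\sqrt m)$. Its ascending ladder height is uniform on $(0,1)$ (Feller, 1971, Ch.~XII). By the renewal theorem its mean overshoot tends to $1/3$. Since $0\le\mathcal O\le1$, we obtain $\E[\omega_f\mathcal O]=\frac13\E\omega_f^\circ+o(1)$.

By Lemma~\ref{lem:bm}(c) and symmetry, $\sum_c\E\omega^\circ_{f_c}=g_p(x)/2$. The assertion now follows from \eqref{eq:id}. \qed

\subsection{Proof of Theorem~\ref{thm:boot}}

\textit{Step 1: coupling.} Call the sample \emph{regular} if, for all $0\le i<j\le N$,
\[
|N(t_j-t_i)-(j-i)|+\Big\|\sum_{i<k\le j}(e_{c_k}-p)\Big\|\le\ell^2\sqrt{j-i}.
\]
This holds w.o.p.\ by the inequalities of Bernstein and Hoeffding. Except in Step~3 we fix a regular sample and work under $\Prob_\xi$. The estimates are uniform over such samples. We use the notation of Section~\ref{sec:not} with $\hat Z$ in place of $Z$ and with
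\[
Y_t=\frac{S_i-(i/N)S_N}{\sqrt N}=\hat Z_t+\frac{a_iS_N}N,\qquad i=\ip{Nt},\quad a_i=\sqrt N\Big(t_i-\frac iN\Big)=\Ot(1).
\]
Let $\mathcal G_i$ be generated by $\xi_1,\dots,\xi_i$ and the $d$ unordered samples $\{\xi_j:c_j=c\}$. The event $\Omega_0=\{\max_j|\xi_j|\le\ell^2,\ \|S_N\|\le\ell\sqrt N\}$ belongs to $\mathcal G_0$ and holds w.o.p. Expectations are restricted to it.

Let $t=i/N\le t_*$. At least $Np_*\ell^{-8}/2$ multipliers with label $c$ come after index $i$. Write their first two empirical moments as $P^c/\sqrt N$ and $1+Q^c/\sqrt N$. W.o.p., $P^c$ and $Q^c$ are $\Ot(1)$, and the third empirical moment is $\E\xi^3+\Ot(N^{-1/2})$.

Couple the partial sums of $(\xi,\xi^2-1)$ within each label with independent, possibly degenerate, planar Brownian motions $W^c=(W_1^c,W_2^c)$. Among the first $i$ labels, $p_ci+\Ot(\sqrt N)$ equal $c$. So, w.o.p.\ and up to errors $\Ot(N^{-1/4})$,
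\begin{equation}\label{eq:coup}
\begin{gathered}
\hat Z^c_t\approx\Bb^c_t:=W_1^c(p_ct)-tW_1^c(p_c),\qquad S_N^c/\sqrt N\approx W_1^c(p_c),\\
(P^c,Q^c)\approx\frac{W^c(p_c)-W^c(p_ct)}{p_c(1-t)} ,
\end{gathered}
\end{equation}
where the first relation holds on all of $[0,1]$. Hence Lemma~\ref{lem:tr} applies.

\smallskip\noindent
\textit{Step 2: the drift.} Let $\chi_c=\ind_{\{c_{i+1}=c\}}$, and let $q_c$ be the proportion of the label $c$ among $c_{i+1},\dots,c_N$. The next increment of $Y$ is $N^{-1/2}\xi_{i+1}e_{c_{i+1}}-N^{-3/2}S_N$. Given $\mathcal G_i$, the variable $\xi_{i+1}$ is drawn uniformly from the remaining multipliers with its label. The $c$-th component of the increment therefore has conditional mean
\[
\frac1N\Big\{(\chi_c-q_c)P^c-\frac{Y_t^c}{1-t}\Big\}.
\]
Let $\Delta u$ be the corresponding increment of $u(t,Y_t)$. On $\{t<\bar\tau\}$, Taylor's formula and \eqref{eq:pde} give, w.o.p.,
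\begin{equation}\label{eq:step}
\begin{split}
N\,\E_\xi[\Delta u\mid\mathcal G_i]={}&\sum_c\Big\{\tfrac12(\chi_c-p_c)\partial_c^2u+(\chi_c-q_c)P^c\partial_cu\Big\}\\
&+\frac1{\sqrt N}\sum_c\chi_c\Big\{\tfrac12Q^c\partial_c^2u+\tfrac16\E\xi^3\,\partial_c^3u\Big\}+\Ot\big(N^{-1}r(Y_t)^{\gamma-4}\big).
\end{split}
\end{equation}
By \eqref{eq:coup} and Lemma~\ref{lem:tr}(b), the expectation of the second bracket on $\{t<\bar\tau\}$ differs by a small amount from its Brownian analogue. The analogue vanishes, since the integrand changes sign when all $W^c$ do. Summing over $i<Nt_*$, we obtain
\begin{equation}\label{eq:drift}
\sqrt N\big\{\E_\xi u(\bar\tau,Y_{\bar\tau})-G_p(x)\big\}
=\frac1{\sqrt N}\sum_{i,c}\big\{(\chi_c-p_c)A_{ic}+(\chi_c-q_c)A'_{ic}\big\}+o(1),
\end{equation}
where $A_{ic}=\E_\xi[\frac12\partial_c^2u;\,t<\bar\tau]$ and $A'_{ic}=\E_\xi[P^c\partial_cu;\,t<\bar\tau]$.

\smallskip\noindent
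\textit{Step 3: the order of the labels.} Let $\bar A_{ic}$ and $\bar A'_{ic}$ be the Brownian analogues of $A_{ic}$ and $A'_{ic}$, with $t$ rounded down to a multiple of $N^{-1/5}$ and $x$ to a multiple of $N^{-1/4}$. They are non-random and $\Ot(1)$. By Lemma~\ref{lem:tr}(b) there is a $\delta>0$ such that $|A_{ic}-\bar A_{ic}|$ and $|A'_{ic}-\bar A'_{ic}|$ are at most $N^{-\delta}$ for all regular samples.

Now let the labels be random, with the times fixed. The counts are given, so the $\Prob_\xi$-law of $(S_1,\dots,S_i,S_N,\max_j|\xi_j|)$ depends on the labels only through $c_1,\dots,c_i$. Hence $A_{ic}$ and $A'_{ic}$ are predictable for the filtration of the labels, while the $\chi_c-q_c$ are martingale differences. Replace the differences $A-\bar A$ and $A'-\bar A'$ by zero whenever they exceed $N^{-\delta}$ in modulus. This preserves predictability and changes nothing for regular samples. Moreover, $q_c-p_c=\Ot(N^{-1/2})$ for such samples.

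Azuma's inequality and a union bound over $x\in I_N\cap N^{-1}\mathbb Z$ now show two things w.o.p. Replacing $A,A'$ by $\bar A,\bar A'$ changes \eqref{eq:drift} by a small amount, and the resulting expression is $\Ot(1)$. With $\beta_i=N^{-1/2}\sum_{j\le i}(e_{c_j}-p)$, that expression equals
\begin{equation}\label{eq:L}
\sum_{i,c}\Big\{(\bar A_{ic}+\bar A'_{ic})(\beta^c_{i+1}-\beta^c_i)+\bar A'_{ic}\frac{\beta_i^c}{N-i}\Big\}.
\end{equation}
The coefficients $\bar A,\bar A'$ change $O(N^{1/5})$ times. Summation by parts shows that \eqref{eq:L} is a linear functional of $\beta$ with norm $\Ot(N^{1/5})$.

Define $L_x(y)$ by inserting $y_{i/N}-p\,f_d(y_{i/N})$ for $\beta_i$ in \eqref{eq:L}. Then (i) holds. We have $\beta_i=Z_{t_i}-p\,f_d(Z_{t_i})$, and $Z_{t_i}-Z_{i/N}=\Ot(N^{-1/4})$ w.o.p. So the right side of \eqref{eq:drift} is $L_x(Z)+o(1)$. By \eqref{eq:id} and Lemma~\ref{lem:bm}(c), it remains to prove for regular samples that
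\begin{equation}\label{eq:goal}
\E_\xi[\omega_f\mathcal O]=\E R_\pm\,\E\omega_f^\circ+o(1)\qquad\text{for }f=\pm f_c .
\end{equation}

\smallskip\noindent
\textit{Step 4: the overshoot.} If the exit is through $f$, then $\mathcal O=\hat{\mathcal O}+a_{N\tau}f(S_N)/\sqrt N$, where $\hat{\mathcal O}=\sqrt N(\|\hat Z_\tau\|-x)$. Regularity gives $|a_j-a_i|\le\ell^2\sqrt{|j-i|/N}$. By \eqref{eq:coup} and Lemma~\ref{lem:tr}(a), the second summand therefore contributes, up to a small error,
\[
\E\big[\omega_f^\circ\,a_{\ip{N\tau^\circ}}\,f\big((W_1^c(p_c))_{c\le d}\big)\big].
\]
This is zero, because the endpoints are centred and independent of $\Bb$.

To treat $\hat{\mathcal O}$, condition on $\mathcal G_{N\tau_D}$, where $\tau_D\le t_*$ and the face is $f=\pm f_c$. The remaining distance $b=\sqrt N(x-f(\hat Z_{\tau_D}))$ lies in $[D/2,D]$. We may assume that $r(\hat Z_{\tau_D})\ge N^{-1/8}$, so that no other face can be reached in the next $m$ steps. We may also assume that, for each label, the empirical law of the remaining multipliers is within $L^1$-Wasserstein distance $\Ot(N^{-1/2})$ of the law of $\xi$. This holds w.o.p.\ at all $i\le Nt_*$, by the Dvoretzky--Kiefer--Wolfowitz inequality and the exponential moment.

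Of the next $m$ steps, at least $p_*m/2$ carry a label not exceeding $c$. Each of them adds $\pm\xi_j$ to $\sqrt Nf(\hat Z)$. The term $t_iS_N$ adds only $\Ot(m/\sqrt N)$ in total. Replace sampling without replacement by sampling with replacement, at a cost $\Ot(m^2/N)$ in total variation. Then couple each draw optimally with a copy of $\xi$. This yields a random walk with i.i.d.\ steps distributed as $\pm\xi$. By Markov's inequality it stays within $\eta=N^{-1/10}$ of the increments of $\sqrt Nf(\hat Z)$, except with small probability. By strong approximation and the reflection principle, it passes $b+\eta$ within $p_*m/2$ steps, again except with small probability. The same argument can be started at $\tau_{2D}$, and it shows that
\begin{equation}\label{eq:fast}
\Prob_\xi(\tau_{2D}<\infty,\ \tau-\tau_{2D}>m/N)\quad\text{is small.}
\end{equation}

Let $\mathcal O(v)$ be the overshoot of the i.i.d.\ walk when it first exceeds $v$. Outside the exceptional events,
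\[
\mathcal O(b-\eta)-2\eta\le\hat{\mathcal O}\le\mathcal O(b+\eta)+2\eta .
\]
For the upper bound, note that $\hat Z$ has left by the time the walk exceeds $b+\eta$, and that the walk is then at its running maximum. The lower bound is trivial unless $\mathcal O(b-\eta)>2\eta$, in which case both passages occur at the same step. The exceptional events contribute a small amount to the means, since $\hat{\mathcal O}=\Ot(1)$ and $\sup_v\E\mathcal O(v)^2<\infty$ (Lorden, 1970).

The renewal theorem for the ladder heights gives $\E\mathcal O(v)=\E R_\pm+s(v)+o(1)$ as $v\to\infty$. Here $s=0$ if the law of $\xi$ is not concentrated on any $h\mathbb Z$. Otherwise $s(v)=h(\frac12-\{v/h\})$, where $h$ is the largest such span and $\{\cdot\}$ is the fractional part. As $\omega_f\ge0$ and $\E_\xi\omega_f=\E\omega_f^\circ+o(1)$ is bounded, \eqref{eq:goal} follows in the first case.

\smallskip\noindent
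\textit{Step 5: arithmetic multipliers.} We must show that $\E_\xi[\omega_fs(b\pm\eta)]\to0$. The function $s$ lies between trigonometric polynomials whose means are arbitrarily close to zero. Also, $b\equiv x\sqrt N+t_{N\tau_D}f(S_N)$ modulo $h$. It therefore suffices to show, for each integer $k\ne0$, that $\E_\xi\Phi(S_N)\to0$, where
\[
\Phi(S_N)=\omega_f\exp\{2\pi\mathrm ik\,t_{N\tau_D}f(S_N)/h\}.
\]
Define $\Phi(y)$ by replacing $S_N$ with $y$ everywhere, also in $\hat Z$ and $\tau_D$. For this purpose set $w=0$ outside the polytope. Then $\Phi(y)=\Ot(1)$ on the whole probability space, and $\Phi(y)$ depends only on $y$ and $S_1,\dots,S_{Nt_*}$.

Let $h'>0$ be the difference of two atoms of $\xi$. The law of $\xi$ has a mixture component which is uniform on these atoms. Consider the sum of the multipliers with label $1$ after index $Nt_*$. Given which of them come from that component, the sum contains $h'$ times a symmetric binomial variable, w.o.p.\ with at least $N\ell^{-9}$ trials. A shift by $jh'$ thus changes its law by $\Ot(j/\sqrt N)$ in total variation. With $J=\ip{N^{1/40}}$ it follows that, up to a small error,
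\[
\E_\xi\Phi(S_N)=\E_\xi\frac1J\sum_{j=1}^J\Phi(S_N+jh'e_1).
\]
These shifts move $\sqrt N\hat Z$ by at most $D/2$, so the modified times $\tau_D$ lie between $\tau_{2D}$ and $\tau$. By \eqref{eq:fast} and Lemma~\ref{lem:tr}(a), outside an event of small probability, the modified weights are $\omega_f$ plus a small error. The modified values of $t_{N\tau_D}f(S_N)$ are $t_{N\tau}(f(S_N)\pm jh')+\Ot(m/\sqrt N)$. Summing the geometric series gives, up to a small error,
\[
|\E_\xi\Phi(S_N)|\le\E_\xi\Big[\omega_f\min\Big\{1,\frac1{J\operatorname{dist}(kh't_{N\tau}/h,\mathbb Z)}\Big\};\ \tau<\infty\Big].
\]
Except with small probability, $t_{N\tau}$ is within $2N^{-1/5}$ of $\tau^\circ$, which has a density of size $\Ot(1)$. So the distance is below $J^{-1/2}$ only with small probability, and the right side is small. \qed

\subsection{Proof of Theorem~\ref{thm:rho}}

Let $\varphi$ be the characteristic function of $\xi$. The Wiener--Hopf factorisation (Feller, 1971, Ch.~XVIII) states that, for some $\kappa\in(0,1]$,
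\[
1-\varphi(t)=\kappa\,(1-\E e^{\mathrm itH_+})(1-\E e^{-\mathrm itH_-}).
\]
Letting $t\to0$ gives $\kappa\,\E H_+\E H_-=1/2$. Hence $R_+-R_-$ has characteristic function $2(1-\varphi(t))/t^2$. By Taylor's formula with integral remainder, its density is $2\E(\xi-y)^+$ for $y\ge0$ and $2\E(y-\xi)^+$ for $y\le0$. Therefore
\[
\E|R_+-R_-|=\E|\xi|^3/3,\qquad \E(R_+-R_-)=\E\xi^3/3,
\]
and the two identities in \eqref{eq:rho} follow.

We may assume that $\E H_+\le\E H_-$. Put $A=\max(\sqrt2,1/\E H_+)$. Since $\E H_+\E H_-\ge1/2$, the densities of $R_+$ and $R_-$ are bounded by $A$ and $2/A$, respectively. If $A\ge2$, then
\[
2\rho\ge\frac1{2A}+\frac A4\ge\frac34 .
\]
If $\sqrt2\le A\le2$, the first identity and $\E|\xi|^3\ge1$ give
\[
2\rho\ge\frac13+2\int_0^{1/A}(1-Ay)\Big(1-\frac{2y}A\Big)dy=\frac13+\frac1A-\frac2{3A^3}.
\]
The right side decreases on $[\sqrt2,2]$ and equals $3/4$ at $A=2$.

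In the symmetric case $R_+$ and $R_-$ have a common density $\phi$. Evaluating the continuous density of $R_+-R_-$ at zero gives $\int\phi^2=\E|\xi|\le1$. By the Cauchy--Schwarz inequality, $4/3-\rho\le\int_0^{4/3}(4/3-y)\phi(y)\,dy\le8/9$. \qed

\subsection{Proof of Theorem~\ref{thm:level}}

Put $\hat F(x)=\Prob_\xi(\hat M\le x)$. Given the data, the chosen order statistic of $B$ copies of $\hat M$ is at most $x$ with probability $\psi(\hat F(x))$. By Lemma~\ref{lem:red} and monotonicity, the rejection probability lies, up to $o(k_n^{-1/2})$, between two expressions of the form
\[
\E\psi(\hat F(x_N)),\qquad x_N=M-\frac{a+o(1)}{\sqrt N}\in N^{-1}\mathbb Z .
\]
It suffices to expand these along an arbitrary sequence of counts with $|N_c-k_n\lambda_c|\le k_n^{2/3}$. Then $p\to p^0=\lambda/U$ and $N/k_n\to U$.

Couple $Z$ with $\Bb$ as in the proof of Theorem~\ref{thm:data}, and put $M^\circ=\sup\|\Bb\|$. W.o.p.\ $M^\circ\in[2/\ell,\ell/2]$, and so $x_N\in I_N$. Since $\psi$ is a polynomial, Theorem~\ref{thm:boot} gives, w.o.p.,
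\begin{multline*}
\sqrt N\big\{\psi(\hat F(x_N))-\psi(G_p(M))\big\}\\
=\psi'(G_p(M))\Big\{\sqrt N\big(G_p(x_N)-G_p(M)\big)+\rho g_p(x_N)+L_{x_N}(Z)\Big\}+o(1).
\end{multline*}

The concave functions $\log G_p$ converge to $\log G_{p^0}$. Let $y$ be a point where $G_{p^0}$ is differentiable. Along arguments tending to $y$, the left derivatives and difference quotients of $G_p$ then converge to $g_{p^0}(y)$. They are also bounded, and $M$ converges weakly to the continuous law $G_{p^0}$. The expected contribution of the first two terms therefore tends to $(\rho-a)C^0$, where $C^0=\int g_{p^0}\,d(\psi\circ G_{p^0})$.

For the third term, $M^\circ$ has a bounded density and $x_N-M^\circ=\Ot(N^{-1/2})$ w.o.p. Hence $\ip{N^{1/4}x_N}=\ip{N^{1/4}M^\circ}$ except with probability $\Ot(N^{-1/4})$. By Theorem~\ref{thm:boot}, the expected contribution of this term differs by a small amount from
\[
\E\big[\psi'(G_p(M^\circ))\,L_{M^\circ}(\Bb);\ M^\circ\in I_N\big].
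\]
This vanishes, as one sees by replacing $\Bb$ with $-\Bb$.

Finally, $\int_0^1(1-v)\,d\psi(v)=\alpha$, so Theorem~\ref{thm:data} yields
\[
\E\psi(G_p(M))=\int\Prob(M>x)\,d\psi(G_p(x))=\alpha-\frac{C^0}{6\sqrt N}+o(N^{-1/2}).
\]
As $C^0=\sqrt U\,C_{\alpha,B}$, the expansion follows. Theorem~\ref{thm:rho} gives $\rho-1/6\ge5/24$. \qed

\subsection{Proof of Corollary~\ref{cor:one}}

Here $L_x=0$, and $G_p=K$ is smooth with $K'(q)>0$. By Lemma~\ref{lem:red} and Theorem~\ref{thm:boot}, with probability $1-o(k_n^{-1/2})$,
\[
V_n=M+o(N^{-1/2}),\qquad\sqrt{k_n/N}\,\hat q_{1-\alpha}=q-\rho/\sqrt N+o(N^{-1/2}),
\]
with non-random bounds on the remainders. Apply Theorem~\ref{thm:data} conditionally on $N$, and use $N/k_n\to U$. \qed

\subsection{Additional auxiliary results}\label{sec:aux}

The first lemma concerns the Brownian bridge alone. It shows that the edges of the polytope are rarely visited by paths which stay inside.

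\begin{lemma}\label{lem:bm}
There is a $\gamma\in(1,2)$, depending only on $d$ and $p_*$, such that the following holds.
\begin{enumerate}
\item[(a)] Uniformly in $s>0$ and $t$, we have $\Prob(\|\Bb_t\|\le x,\ r(\Bb_t)\le s)=\Ot(s^2)$ and
\[
\Prob\big(r(\Bb_t)\le s\text{ for some }t\le\tau^\circ\wedge t_*\big)=\Ot(s^\gamma).
\]
\item[(b)] For some $c_0>0$, the function $u$ extends to a smooth solution of \eqref{eq:pde} on the set where $t\le1-\ell^{-8}/2$, $r(y)>0$ and $\|y\|\le x+c_0\min(r(y),\ell^{-10})$. There, a derivative of order $j\ge0$ in $t$ and $k\ge0$ in $y$ is $\Ot(r(y)^{\gamma-2j-k})$. In particular $w=\Ot(1)$, and $w$ changes by a small amount if its arguments do.
\item[(c)] On $[0,1)$ the time $\tau^\circ$ has a density of size $\Ot(1)$. The function $G_p$ is log-concave, and $g_p$ is positive and uniformly bounded. Moreover, $\E\omega^\circ_f=\E\omega^\circ_{-f}$ and $\sum_f\E\omega^\circ_f=g_p(x)$.
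\end{enumerate}
\end{lemma}

\noindent\textit{Proof.}
If $r(y)<x$, the two nearest faces are not parallel. After a linear change of variables, the corresponding two coordinates of $\Bb$ form a standard planar bridge. The two faces bound a wedge whose angle is at most some $\vartheta<\pi$ determined by $p_*$. Choose $1<\gamma<\min(2,\pi/\vartheta)$.

Let a planar Brownian motion $W$ start in the wedge at distance $s$ from the apex, taken as the origin, and let $T$ be its exit time. Then $\E T^{\gamma/2}+\E\sup_{t\le T}|W_t|^\gamma\le Cs^\gamma$ (Burkholder, 1977). So the probability of reaching distance $R$, or of surviving for a time $R^2$, is at most $C(s/R)^\gamma$. Inversion in the unit circle preserves the wedge and the Brownian paths. The same bound therefore holds for getting from distance $R$ to distance $s$.

(a) The bounds are trivial for $s\ge x/2$. The first follows because the planar Gaussian density is $O(x^{-2})$ at distance of order $x$ from its mean, uniformly in $t$. The second follows from the inward wedge bound, since on $[0,t_*]$ the law of $\Bb$ has density at most $(1-t_*)^{-d/2}$ with respect to Brownian motion.

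(b) We first show that $u=\Ot(r^\gamma)$ for $t\le1-\ell^{-8}/4$. We may assume that $r(y)\le\ell^{-11}$. Stop the planar bridge started from $(t,y)$ when it is at distance $\ell^{-10}$ from the apex, or when a time $\ell^{-20}$ has elapsed. Up to then its density with respect to Brownian motion is bounded, and the outward wedge bound applies.

Let $\phi(t,y)$ be the Brownian transition density from $y$ to $0$ in time $1-t$. Then $u\phi$ is the killed transition density. It solves the heat equation and vanishes on the faces. In coordinates in which the covariance is the identity, it extends across each face by odd reflection. Consider a parabolic cylinder about $(t,y)$ whose radius is a sufficiently small constant multiple of $\min(r(y),\ell^{-10})$. It meets at most one face. On it $\phi$ varies by a bounded factor, and the derivatives of $\log\phi$ are $\Ot(1)$. The interior estimates for the heat equation give the asserted bounds.

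For the last claim, let the arguments of $w$ be at a small distance $\epsilon$. If $r\le\epsilon^{1/4}$, use $w=\Ot(r^{\gamma-1})$. Otherwise use the bounds on the derivatives.

(c) A standard bridge first reaches $x$ at a time with density
\[
x\{2\pi t^3(1-t)\}^{-1/2}\exp\Big\{-\frac{x^2}{2t(1-t)}\Big\}=O(x^{-2}).
\]
Summing over the faces gives the first claim. Gaussian measures are log-concave (Borell, 1974), hence so is $G_p$. Since $0<G_p<1$ on $(0,\infty)$ and $G_p(\infty)=1$, it follows that $g_p>0$. Also, $g_p$ is at most the sum of the $d$ rescaled Kolmogorov densities of $\sup|f_c(\Bb)|$. The equality $\E\omega_f^\circ=\E\omega^\circ_{-f}$ follows from the symmetry of $\Bb$.

With $T_\epsilon=\tau^\circ(x-\epsilon)$, the strong Markov property gives
\[
\frac{G_p(x)-G_p(x-\epsilon)}\epsilon=\E\Big[\frac{u(T_\epsilon,\Bb_{T_\epsilon})}\epsilon;\ T_\epsilon<1\Big].
\]
Almost surely $\Bb$ avoids the edges, and $f(e_1)=\pm1$ for every face. So the integrand tends to $\sum_f\omega^\circ_f$ as $\epsilon\downarrow0$. The probability of avoiding the nearest face alone bounds it by $2x/\{p_*(1-T_\epsilon)\}$. For $\epsilon<x/2$, the time $T_\epsilon$ precedes the last time $T'$ at which $\|\Bb\|\ge x/2$, and $1/(1-T')$ has all moments. Dominated convergence completes the proof. \qed

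\medskip
The second lemma transfers these facts to processes close to $\Bb$.

\begin{lemma}\label{lem:tr}
Let $Z$ and $Y$ be c\`adl\`ag processes starting at $0$, with $\sup\|Z-\Bb\|=\Ot(N^{-1/4})$ w.o.p. Suppose that $Y-Z$ and the jumps of $Z$ are uniformly $\Ot(N^{-1/2})$ on an event of overwhelming probability, to which expectations are restricted. Let $|x'-x|\le N^{-1/4}$.
\begin{enumerate}
\item[(a)] Outside an event of small probability, $r(Z_t)\ge N^{-1/8}$ for $t\le\tau\wedge t_*$, and one of two cases occurs. Either the times $\tau^\circ$, $\tau^\circ(x')$ and $\tau_v$, $0\le v\le2D$, are all infinite. Or they all precede $t_*$, lie within $N^{-1/5}$ of each other and belong to the same face. Moreover, $\E|\omega_f-\omega_f^\circ|$ is small.
\item[(b)] Uniformly in $t<t_*$, we have $\E[r(Y_t)^{\gamma-4};\,t<\bar\tau]=\Ot(r_0^{\gamma-2})$. Let $\partial$ be a derivative in $y$ of order at most three, and let $0\le t-t'\le N^{-1/5}$. Then
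\[
\partial u_x(t,Y_t)\ind_{\{t<\bar\tau\}}\qquad\text{and}\qquad\partial u_{x'}(t',\Bb_{t'})\ind_{\{t'<\tau^\circ(x')\}}
\]
are $\Ot(1)$ in $L^1$, and their difference is small in $L^1$.
\item[(c)] Identity \eqref{eq:id} holds.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.}
(a) Put $s=N^{-1/5}$ and $T=\tau^\circ(x-s)$. W.o.p.\ none of the listed times precedes $T$. By Lemma~\ref{lem:bm}(a), $r(\Bb)\ge N^{-1/20}$ up to $T\wedge t_*$, except with small probability. W.o.p.\ $\|\Bb_t\|\le x/4$ for all $t\ge1-2\ell^{-8}$, so a finite $T$ is smaller than $1-2\ell^{-8}$.

Suppose that $T$ is finite, with face $f$. On $[T,T+s]$ the bridge moves by $\Ot(\sqrt s)$ w.o.p., and so it stays away from the other faces. On this interval $f(\Bb)$ is a Brownian motion with drift $\Ot(1)$. It exceeds $x+s$ except with probability $\Ot(\sqrt s)$, and then all listed times lie in $[T,T+s]$. The claim on $\omega_f$ follows from the continuity of $w$ in Lemma~\ref{lem:bm}(b).

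(b) Let $s\ge r_0/2$. Lemma~\ref{lem:bm}(a), applied at level $x+s$, gives $\Prob(t<\bar\tau,\ r(Y_t)\le s)=\Ot(s^2)$. Summation over dyadic values of $s$ proves the first claim and the $L^1$-bounds. It also shows that the region $r\le2s$ contributes $\Ot(s^{\gamma-1})$ to either $L^1$-norm.

By Brownian scaling, $u_x(t,y)$ is a function of $(1-t)/x^2$ and $y/x$. So on the region $r\ge s$ the function $\partial u$ is bounded and Lipschitz in $(x,t,y)$, with constants $\Ot(s^{-5})$. The two arguments differ by $\Ot(N^{-1/10})$ w.o.p. The two indicators differ with small probability, by (a) and the bound on the density of $\tau^\circ$. Now take $s=N^{-\delta}$ with $\delta>0$ sufficiently close to zero.

(c) Let $\zeta$ be the first time at which $r(Z)\le r_0$. We distinguish three cases.

If $\bar\tau=\zeta<\tau$, then $u(\bar\tau,Y_{\bar\tau})=\Ot(r_0^\gamma)$. This case has probability $\Ot(r_0^\gamma)$, by Lemma~\ref{lem:bm}(a) at level $x+r_0$. The strong Markov property of $\Bb$ and Lemma~\ref{lem:bm}(b) at that level also give $\Prob(\zeta\le t_*,\ \tau=\infty)=\Ot(r_0^{2\gamma})$. So this case contributes $o(N^{-1/2})$ both to $\E u(\bar\tau,Y_{\bar\tau})$ and to $\Prob(\tau=\infty)$.

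If $\bar\tau=t_*<\tau\wedge\zeta$, then w.o.p.\ $\|Z\|$ and $\|Y\|$ are at most $x/2$ on $[t_*,1]$. Hence $\tau=\infty$, and $1-u(t_*,Y_{t_*})=O(N^{-1})$.

If $\bar\tau=\tau$, then $r(Y_\tau)\ge r_0/2$ and $\mathcal O=\Ot(1)$. Expand $u$ along $e_1$ from the face, where it vanishes. This gives
\[
u(\tau,Y_\tau)=-N^{-1/2}w(\tau,Y_\tau)\,\mathcal O+\Ot(N^{-1}r_0^{\gamma-2}).
\]
By (a), the difference $w(\tau,Y_\tau)\ind_{\{\bar\tau=\tau\}}-\sum_f\omega_f$ is small in $L^1$. Adding the three cases proves \eqref{eq:id}. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 239--252.

B\"ucher, A., M. Hoffmann, M. Vetter and H. Dette (2017). Nonparametric tests for detecting breaks in the jump behaviour of a time-continuous process. \emph{Bernoulli} 23, 1335--1364. arXiv:1412.5376.

Burkholder, D. L. (1977). Exit times of Brownian motion, harmonic majorization, and Hardy spaces. \emph{Adv. Math.} 26, 182--205.

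Denisov, D., A. Tarasov and V. Wachtel (2026). Corrected diffusion approximation for random walks conditioned to stay positive. arXiv:2602.18120.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

Gobet, E. and S. Menozzi (2010). Stopped diffusion processes: boundary corrections and overshoot. \emph{Stochastic Process. Appl.} 120, 130--162.

G\"otze, F. and A. Yu. Zaitsev (2009). Bounds for the rate of strong approximation in the multidimensional invariance principle. \emph{Theory Probab. Appl.} 53, 59--80.

Hoffmann, M. and H. Dette (2019). On detecting changes in the jumps of arbitrary size of a time-continuous stochastic process. \emph{Electron. J. Stat.} 13. arXiv:1802.08658.

Hoffmann, M., M. Vetter and H. Dette (2018). Nonparametric inference of gradual changes in the jump behaviour of time-continuous processes. \emph{Stochastic Process. Appl.} 128. arXiv:1704.04040.

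Horv\'ath, L., P. Kokoszka and J. Steinebach (2000). Approximations for weighted bootstrap processes with an application. \emph{Statist. Probab. Lett.} 48, 59--70.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Koml\'os, J., P. Major and G. Tusn\'ady (1975). An approximation of partial sums of independent RV's and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.

Lorden, G. (1970). On excess over the boundary. \emph{Ann. Math. Statist.} 41, 520--527.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. \emph{Ann. Statist.} 21, 255--285.

Menozzi, S. (2006). Improved simulation for the killed Brownian motion in a cone. \emph{SIAM J. Numer. Anal.} 44, 2610--2632.

Pelz, W. and I. J. Good (1976). Approximating the lower tail-areas of the Kolmogorov--Smirnov one-sample statistic. \emph{J. Roy. Statist. Soc. Ser. B} 38, 152--156.

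Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. \emph{Adv. in Appl. Probab.} 11, 701--719.

Siegmund, D. and Y.-S. Yuh (1982). Brownian approximations to first passage probabilities. \emph{Z. Wahrsch. Verw. Gebiete} 59, 239--248.

Zhu, L. X. and K. T. Fang (1994). The accurate distribution of the Kolmogorov statistic with applications to bootstrap approximation. \emph{Adv. in Appl. Math.} 15.

\endgroup
\end{document}
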